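# Off-Policy Evaluation at Every Sample Size: Minimax Rates between Trajectory and Marginalized Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) estimates the value of a target policy from episodes logged by another policy. We study the model of Xie, Ma and Wang (2019): a nonstationary MDP with $S$ states, horizon $H$, arbitrary actions, a known logging policy, and action and state ratios at most $\tau_a$ and $\tau_s$. Their bound for marginalized importance sampling (MIS) requires that no state be rare and that the number of episodes $n$ exceed $\tau_a\tau_sHS$. We remove both requirements and determine the minimax mean-squared error for every $n$, up to a factor polynomial in $\min\{H,\log S\}$. For long horizons, and for short horizons with large action ratios, we determine it up to absolute constants. With returns of unit size it is

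$$\min\Big\{1,\ \frac{\tau_a\tau_s}{n}+\Big(\frac{\tau_a\tau_s\,S_{\rm eff}}{n}\Big)^2\Big\}.$$

For constant $\tau_s$, the effective number of states $S_{\rm eff}$ has order $S^{1-1/H}$ at short horizons and $\eta SH/\log(\eta SH)$ at long ones, where $\eta=1-1/\tau_a$. At every fixed horizon, the unmodified MIS estimator, after a median of five, is minimax optimal for all $S$ and $n$. The lower bounds assume $S\ge5$ and $\tau_s\ge12$.

## 1 Introduction

A policy for treating patients or placing advertisements must usually be judged from old logs before it is deployed. Such logs are often small relative to the state space, so many states appear in them once or never.

Trajectory importance sampling (IS) is indifferent to the number of states, but its mean-squared error (MSE) can be of order $\tau_a^H/n$ [Precup et al., 2000; Jiang and Li, 2016]. Marginalized methods avoid this growth by pooling episodes that pass through the same state [Liu et al., 2018]. Xie et al. [2019, Theorem 4.1] bounded the MSE of MIS in the episodic setting. For rewards in $[0,1]$, their bound is $O(\tau_a\tau_sH^3/n)$ in the worst case. It requires $n>16\log n/d_m$, where $d_m$ is the smallest logged state probability, and a second condition that forces $n>2\tau_a\tau_sHS$.

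Later work sharpened the large-sample theory. Yin and Wang [2020] attain the Cramér–Rao bound for finite action spaces once every state-action pair is well visited. Kallus and Uehara [2020] prove asymptotic efficiency under rate conditions on nuisance estimates. Ren et al. [2021] obtain nearly horizon-free bounds for time-homogeneous MDPs in terms of the least visited pair. For bandits with known logging, Ma et al. [2022] find the minimax risk at all sample sizes. In the other direction, Foster et al. [2022] and Jia et al. [2024] show that bounded ratios alone do not make very large state spaces tractable. To our knowledge, the minimax risk between these extremes was not known for MDPs.

This paper gives a single rate that equals the IS rate when episodes rarely meet and the marginalized rate when they meet often. In between, rare meetings already help enough to make the sample complexity sublinear in $S$.

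Section 2 sets up the problem and Section 3 defines the estimators. Section 4 states the results and credits the techniques used. Section 5 concludes, and the appendices contain the proofs.

## 2 Problem formulation

**Symbols and notations.** The MDP has at most $S$ states and a measurable action space. The law of $(r_h,s_{h+1})$ given $(s_h,a_h)$ may depend on $h\in\{1,\dots,H\}$. The target policy $\pi$ and logging policy $\mu$ are Markov and share the initial distribution. Their state marginals are $d_h^\pi,d_h^\mu$, and $P_h^\pi(\cdot|s),P_h^\mu(\cdot|s)$ are the laws of the *outcome* $(r_h,s_{h+1})$ given $s_h=s$. Let $V_h$ be the value function of $\pi$ and $v^\pi=\mathbb E V_1(s_1)$. The letters $c,C$ and the symbol $\asymp$ refer to positive absolute constants.

**Problem setup.** We know $\pi$ and $\mu$ and observe a dataset $\mathcal D$ of $n$ independent episodes of $\mu$. Let $\mathcal R^*$ be the minimax MSE for estimating $v^\pi$ over all MDPs and policy pairs satisfying the following.

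**Assumptions.**

- **A1.** $\mathbb E_\pi[(\sum_{t\ge h}|r_t|)^2\mid s_h=s]\le1$ for all $h,s$.
- **A2.** $\rho_h:=d\pi_h/d\mu_h\le\tau_a$ and $d_h^\pi\le\tau_sd_h^\mu$ for all $h$, where $\tau_a>1$ and $\tau_s\ge1$.

A1 fixes the unit of reward. Suppose rewards have conditional mean in $[0,R_{\max}]$ and variance at most $\sigma^2$, as in Xie et al. Then our squared-error upper bounds are multiplied by $H^2R_{\max}^2+H\sigma^2$ if rewards are nonnegative, and by $H^2(R_{\max}^2+\sigma^2)$ in general. Nothing is assumed about $d_m$.

Write
$$\tau=\tau_a\tau_s,\qquad q=1/\tau_a,\qquad \eta=1-q,\qquad \kappa_h=\min\{\tau_a^h,\tau\}.$$
Thus $\kappa_h$ bounds the state-action ratio at step $h$. Let $h_*$ be the first $h\ge1$ with $\kappa_h=\tau$, or $H$ if that is smaller. Put
$$D=H-h_*,\qquad \theta=\kappa_{h_*}/\kappa_{h_*-1},\qquad \ell=1+\eta D,\qquad T=e+\eta S(D+1).$$

## 3 Marginalized Importance Sampling Estimators for OPE

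Let $m_h(s)$ count the visits to $s$ at step $h$. Given transition weights $\hat w_h^{(i)}$, define
$$\hat d_1(s)=\frac{m_1(s)}n,\qquad \hat d_{h+1}(s)=\sum_i\hat w_h^{(i)}\mathbf 1\{s_{h+1}^{(i)}=s\},\qquad \hat v=\sum_{h,i}\hat w_h^{(i)}r_h^{(i)}.\tag{3.1}$$
The estimator $\hat v_{\rm MIS}$ of Xie et al. uses $\hat w_h^{(i)}=\hat d_h(s)\rho_h^{(i)}/m_h(s)$, where $s=s_h^{(i)}$.

Our second estimator normalizes the weights, but only at crowded states. *Mark* each logged transition independently with probability $q\rho_h^{(i)}$. Given its starting state, a transition is marked with probability $q$, and a marked transition has outcome law $P_h^\pi$. Hence $P_h^\mu=qP_h^\pi+\eta\bar P_h$, where $\bar P_h$ is the outcome law of unmarked transitions.

Let $K_h(s)$ count the marked transitions leaving $(h,s)$. For a threshold $\Lambda\in[0,\infty]$, call $(h,s)$ *normalized* if $h>h_*$ and $qm_h(s)\ge\Lambda$, and *linear* otherwise. Define $\hat v_\Lambda$ by (3.1), with weight zero on unmarked transitions and weight $\hat d_h(s)/\nu_h(s)$ on marked ones, where
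$$\nu_h(s)=\begin{cases}K_h(s)&\text{if $(h,s)$ is normalized},\\ qm_h(s)&\text{if $(h,s)$ is linear}.\end{cases}$$
The estimator $\hat v_\infty$ is a sum of products with at most one mark per step, so $\hat v_{\rm MIS}=\mathbb E[\hat v_\infty\mid\mathcal D]$. For the sharp rates we draw the threshold independently of the data:
$$\Lambda=2^{14+U}\log\big((1+n/\tau)T\big),\qquad U\text{ uniform on }\{0,\dots,\lfloor\tfrac14\log_2T\rfloor\}.\tag{3.2}$$

## 4 Theoretical Analysis of the MIS Estimators

**Example 1 (A third rate).** Take $H=3$, $\tau_a=S$ and $\tau_s=12$. For small constant error, IS can need order $S^3$ episodes, and the theorem of Xie et al. applies from order $S^2$. Corollary 1 below shows that order $S^{5/3}$ is necessary and sufficient.

For $0<p\le1$ define
$$b(p)=1+(\tau_a-1)\min\Big\{1,\frac{\tau_sS}{np}\Big\},\qquad \Psi(p)=\max_{0\le j\le H}\kappa_j\,b(p)^{H-j},$$
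$$\Phi=\max_{0<p\le1}\min\Big\{p^2,\ \frac{p\,\Psi(p)}n\Big\}.$$
Informally, weights grow by $b(p)$ per step inside a region of target probability $p$ spread over $S$ states. Ignoring the region costs $p^2$, and estimating its contribution costs $p\Psi(p)/n$. Note that $1/n\le\Phi\le1$.

For $S\ge5$ we single out two regimes.

- *Long horizon:* $\eta D\ge30\log S$. Set $S_{\rm eff}=\eta SD/\log(\eta SD)$.
- *Short horizon:* $D\ge1$, $\eta D<30\log S$ and $\tau_a\ge4S^{1/(D+1)}$. Set $S_{\rm eff}=S/b_*$, where $b_*=\min\{S^{1/(D+1)},(\theta S)^{1/(D+2)}\}$.

**Theorem 4.1 (Error bounds).** *Assume A1–A2 and draw $\Lambda$ as in (3.2). For every $n\ge1$:*

1. $\mathbb E|\hat v_{\rm MIS}-v^\pi|\le C\sqrt{\ell\,\Phi}$.
2. $\mathbb E|\hat v_\Lambda-v^\pi|\le C\big(\sqrt{\tau/n}+\tau T/(n\log T)\big)$.
3. *In both regimes,* $\mathbb E|\hat v_\Lambda-v^\pi|\le C\big(\sqrt{\tau/n}+\tau S_{\rm eff}/n\big)$.

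*In each case, for $n\ge5$, the median of the estimator over five disjoint groups of $\lfloor n/5\rfloor$ episodes has MSE at most a constant times the square of the bound.*

**Theorem 4.2 (Minimax risk).** *Let $S\ge5$ and $\tau_s\ge12$. In both regimes, for every $n\ge1$,*
$$\mathcal R^*\asymp\min\Big\{1,\ \frac\tau n+\Big(\frac{\tau S_{\rm eff}}n\Big)^2\Big\}.\tag{4.1}$$
*Moreover, for all $n$, $H$ and $\tau_a$,*
$$c\,\ell^{-2}\Phi\le\mathcal R^*\le C\,\ell\,\Phi.\tag{4.2}$$
*The lower bounds hold with two actions and one fixed pair of policies.*

Outside the long-horizon regime, $\ell\le\min\{H,1+30\log S\}$. So (4.1) and (4.2) together determine the risk everywhere, up to a power of $\min\{H,\log S\}$.

**Corollary 1 (Fixed horizon).** *Let $H\ge2$, $S\ge5$, $\tau_s=12$ and $\tau_a\ge2$. Up to constants depending only on $H$, the risk $\mathcal R^*$ equals*
$$\min\Big\{1,\ \frac{\tau_a^H}n,\ \frac{\tau_a}n+\frac{\tau_a^2S}{n^2}\min\{\tau_a,S^{1/H}\}^{H-2}\Big\}.$$
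*Small constant error therefore takes order $\min\{\tau_a^H,\ \tau_aS^{1-1/H}\}$ episodes.*

**Dependence on $S$, $A$ and the weights.** Neither the number of actions $A$ nor $d_m$ appears. At long horizons the coefficient of the state term is $\tau\eta=(\tau_a-1)\tau_s$, so the cost of rare states decreases to zero as the policies approach each other.

**Dependence on $H$.** The leading term in Theorem 4.1(2) has no horizon factor. For rewards in $[0,1]$ it gives MSE $O(\tau H^2/n)$ once $n\ge\tau T^2$, for any action space. So the extra factor of $H$ that Xie et al. conjectured to be necessary is not needed under A2. Remark 1 in Appendix B treats their case of no rare states.

**Optimality.** Outside the two regimes, a gap of $\ell^3$ remains. Our bounds are worst-case over the class, with unoptimized constants; they do not sharpen the instance-specific asymptotic constant of Xie et al. The estimator $\hat v_\Lambda$ uses $S,\tau_a,\tau_s$, whereas $\hat v_{\rm MIS}$ needs none of them.

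### 4.1 Proof Sketch

Rare states cause two difficulties. The weights are heavy-tailed, so variance is a poor measure of error. The weights also depend on the counts by which they are later divided.

**Walkers.** We write each estimator as an average over artificial trajectories that never share a transition. Stitching and rejection sampling of logged transitions appear in Fonteneau et al. [2010], Mandel et al. [2016] and Sussex et al. [2018].

**Fictitious estimator.** When a walker becomes too heavy, we replace its future by the true value function, adapting a device of Xie et al. The absolute error is then governed by the weight of one walker under a size-biased law. This follows the spine method of Lyons et al. [1995] and the truncation argument of Chatterjee and Diaconis [2018]. The law of total variance removes a horizon factor, as in Yin and Wang [2020].

**Controlling the counts.** Under the size-biased law, half of the episodes can be relabelled so that they are independent of the walker. The random threshold ensures that this coupling rarely breaks.

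**Lower bound.** We hide a bit behind random state names, in the spirit of Jia et al. [2024], and let off-target actions erase it, as in Jajoo [2026]. The bit is learnable only through a chain of meetings between episodes. Counting these chains is an information-percolation argument [Evans et al., 2000; Polyanskiy and Wu, 2020].

## 5 Conclusions

Marginalization does not need frequently visited states. It is nearly optimal across the whole range from the IS rate to the tabular rate, and normalizing at crowded states makes it optimal in the two main regimes. Closing the logarithmic gap in (4.2) is open.

# Appendix

## A Concentration inequalities

**Lemma A.1.** *Let $K\sim{\rm Bin}(m,x)$.*

1. *$\mathbb Ee^{tK}\le\exp(mx(e^t-1))$. For $t\in[0,1]$, this gives $\mathbb Ee^{-tK}\le e^{-mxt/2}$ and $\mathbb Ee^{tK}\le e^{2mxt}$.*
2. *$\mathbb E(1+K)^{-4}\le24\min\{1,(mx)^{-4}\}$.*
3. *If $x=q$ and $N\in\{0,\dots,m\}$, then $\mathbb E(N-K)_+\le\eta\min\{N,\,2e^{N-qm/2}\}$.*

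*Proof.* Part 1 is standard. Part 2 follows from $\mathbb E[1/((K+1)\cdots(K+4))]\le(mx)^{-4}$. For part 3, $(N-K)_+$ is at most $\mathbf 1\{K<N\}$ times the number of failures among the first $N$ trials. So its mean is at most $\eta N\,\mathbb P({\rm Bin}(m-1,q)<N)$. This probability is at most $2^{N-1}(1-q/2)^{m-1}\le2^Ne^{-qm/2}$, and $N2^N\le2e^N$. ∎

**Lemma A.2 (Median trick).** *If five independent estimates each have mean absolute error at most $\epsilon$, their median has MSE at most $21\epsilon^2$.*

*Proof.* The median errs by more than $t$ only if three of the estimates do. This has probability at most $\min\{1,10(\epsilon/t)^3\}$. Integrate against $2t\,dt$. ∎

## B Theoretical analysis of the marginalized IS estimators

Write $\bar n=n/\tau$ and $\lambda_h(s)=qn\,d_h^\mu(s)$, so that $d_h^\pi(s)\le\lambda_h(s)/\bar n$. Until the proof of Theorem 4.1, $\Lambda$ is fixed.

**Constructing the walkers.** Let $C_*=8e^{16}$ and $k=\lceil n/C_*\rceil$. Place $k$ walkers, each of weight $\omega_1=1$, on the initial states of $k$ distinct random episodes. At step $h$, a walker either takes a marked transition leaving its state and sets $\omega_{h+1}=\omega_h\xi_h$, or dies ($\xi_h=0$). No transition is taken twice, so a state with $m$ visits and $K$ marks holds $N\le m$ living walkers. The following rules use fresh randomness at each state.

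- *Private steps* ($h\le h_*$). Let $M=\min\{\lfloor\tau_a\kappa_{h-1}/\kappa_h\rfloor,\lfloor m/N\rfloor\}$. Deal the walkers disjoint random bundles of $M$ of the $m$ transitions. A walker whose bundle has $K'$ marks takes one of them uniformly, with $\xi=K'/(qM)$. Note that $M=1$ for $h<h_*$.
- *Shared steps* ($h>h_*$). Draw a uniform matching of size $\min\{K,N\}$ between walkers and marked transitions. Matched walkers have $\xi=\max\{K,N\}/\nu$, where $\nu=\nu_h(s)$. The others die.

Let $G_j=\sum_h\omega_{j,h+1}r_{j,h}$ be the weighted return of walker $j$.

**Lemma B.1.** $\hat v_\Lambda=\mathbb E[\frac1k\sum_jG_j\mid\mathcal D,\text{marks}]$.

*Proof.* Under either rule, for each walker and each marked transition $e$ leaving its state,
$$\mathbb E[\xi\,\mathbf 1\{\text{it takes }e\}\mid\mathcal D,\text{marks, earlier moves}]=1/\nu.\tag{B.1}$$
By induction on $h$, the expected total weight at $(h,s)$ is $k\hat d_h(s)$, and that on transition $i$ is $k\hat w_h^{(i)}$. ∎

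Let $\mathcal F_h$ contain everything up to the states at step $h$. By (B.1), $\mathbb E[\xi_h\mid\mathcal F_h]=1$ at linear steps. At normalized steps this mean is at most one, even given the current marks. The rules never look at outcomes, so a walker's outcome has law $P_h^\pi$ given the marks and assignments. Backward induction and A1 give
$$\mathbb E\Big[\sum_{t\ge h}\omega_{t+1}|r_t|\,\Big|\,\mathcal F_h\Big]\le\omega_h,\tag{B.2}$$
and at a normalized step this also holds given the current marks. In particular $\mathbb E|\hat v_\Lambda-v^\pi|\le2$, so we may assume $n\ge3$.

**Following one walker.** A walker meets a *shortage* if it is at a normalized pair with $K<N$. At other normalized steps $\xi=1$. Let $f$ be the first shortage time of walker 1, with $f=\infty$ if there is none. The product of its multipliers over linear steps before $f$ is a mean-one martingale, which equals $\omega_h$ for $h\le f$. Let $\mathbb Q$ be the law with this density.

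Continue the path of every dead walker by independent $P^\pi$ moves. From now on, $s_h,\omega_h,\xi_h$ refer to walker 1, and $m_h,N_h,\lambda_h$ are evaluated at $s_h$. Under $\mathbb Q$, walker 1 is alive at all steps $h\le f$.

**Lemma B.2.** *Under $\mathbb Q$, $(s_h)$ is a $\pi$-chain with respect to $(\mathcal F_h)$. Given this whole path, $N_h$ is stochastically dominated by $1+{\rm Bin}(k-1,d_h^\pi(s_h)/\kappa_{h-1})$. For $h>h_*$, this binomial has mean at most $\lambda_h/C_*$.*

*Proof.* We may draw $k$ independent $\pi$-trajectories in advance and let each transition taken by walker $j$ read its outcome from trajectory $j$. Given these trajectories and the past, the marks are still independent Bernoulli$(q)$ variables. The density of $\mathbb Q$ thus remains a mean-one martingale given the trajectories. Hence their law is unchanged, as is the law of their unread parts given $\mathcal F_h$.

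At a private step $t$, the density involves only the bundle of walker 1. Each other walker survives independently, with conditional probability at most $qM\le\kappa_{t-1}/\kappa_t$. So the survivors are dominated by an independent thinning with retention probability $1/\kappa_{h-1}$. Finally, $k-1\le n/C_*$, and $\kappa_{h-1}=\tau$ for $h>h_*$. ∎

Let $X_h={\rm Var}(\xi_h\mid\mathcal F_h)$ under the original law at linear steps, and $X_h=0$ at normalized steps. Put $g_h=X_h$ at private steps and $g_h=N_hX_h$ at shared steps. Define
$$\Gamma_h=\max_{t\le h}\omega_t+\sum_{t\le h}\omega_tg_t,\qquad \Gamma=\Gamma_{\min\{H,f\}}.$$

**Lemma B.3 (Reduction to one walker).** *For $\epsilon\ge1/n$,*
$$\mathbb E|\hat v_\Lambda-v^\pi|\le C\big(\epsilon+\mathbb Q(f\le H)+\epsilon^{-1}\mathbb E_{\mathbb Q}\min\{\epsilon,\Gamma/n\}\big).$$

*Proof.* Let $t_j$ be the first step at which walker $j$ is alive and either meets a shortage or has $\Gamma_{j,h}>n\epsilon$. Form a fictitious return $F_j$ by replacing the terms $h\ge t_j$ of $G_j$ with $\omega_{j,t_j}V_{t_j}(s_{j,t_j})$. By (B.2) and symmetry between walkers,
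$$\mathbb E|G_j-F_j|\le2\,\mathbb Q(t_1\le H)\le2\,\mathbb Q(f\le H)+2\,\mathbb Q(\Gamma>n\epsilon).$$

Call $j$ *active* at $h$ if it is alive, has met no earlier shortage, and has $\Gamma_{j,h}\le n\epsilon$. This event is in $\mathcal F_h$. Write $\delta_{j,h}=r_{j,h}+V_{h+1}(s_{j,h+1})-V_h(s_{j,h})$. Telescoping gives
$$F_j=V_1(s_{j,1})+\sum_h\mathbf 1\{\text{active, no shortage at }h\}\ \omega_{j,h}\big[\xi_{j,h}\delta_{j,h}+(\xi_{j,h}-1)V_h(s_{j,h})\big].$$
Summed over $j$, the terms are martingale differences.

Given the marks and assignments, the $\delta_{j,h}$ are independent and centered, with variance $\sigma_h^2(s_{j,h})$, say. By A1 and the law of total variance, $\mathbb E_\pi[\sum_{t\ge h}\sigma_t^2(s_t)\mid s_h]\le1$. The multipliers are independent across states, and across walkers at private steps. Within a state at a shared step, use Cauchy–Schwarz. The conditional variance at step $h$ is then at most $\sum_{j\text{ active}}\omega_{j,h}^2(\sigma_h^2(s_{j,h})+2g_{j,h})$. Changing measure,
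$$\mathbb E\Big(\frac1k\sum_jF_j-v^\pi\Big)^2\le\frac1k\Big(1+\mathbb E_{\mathbb Q}\sum_h\mathbf 1\{\text{active}\}\,\omega_h\big(\sigma_h^2(s_h)+2g_h\big)\Big).$$

Let $\bar\Gamma_h=\min\{\Gamma_{\min\{h,f\}},n\epsilon\}$ and $\bar\Gamma_0=0$. The terms with $g_h$ sum to at most $2\bar\Gamma_H$. Since $\bar\Gamma_h$ is adapted and nondecreasing, Lemma B.2 gives
$$\mathbb E_{\mathbb Q}\sum_h\bar\Gamma_h\sigma_h^2(s_h)=\mathbb E_{\mathbb Q}\sum_t(\bar\Gamma_t-\bar\Gamma_{t-1})\sum_{h\ge t}\sigma_h^2(s_h)\le\mathbb E_{\mathbb Q}\bar\Gamma_H.$$
As $\bar\Gamma_H\ge1$, the second moment is at most $4C_*\mathbb E_{\mathbb Q}\min\{\epsilon,\Gamma/n\}$. Conclude with Lemma B.1, Jensen's and Markov's inequalities, and $\sqrt x\le\epsilon+x/\epsilon$. ∎

**Coupling the counts.** Give each episode a label. Walker 1 is always carried by a red label, initially that of its starting episode. Color $\lfloor(n-1)/2\rfloor$ of the other labels blue and the rest red, independently of the data. Attach a *shadow* to each of these $n-1$ labels, so that each color has at least $n/4$ shadows. An attached shadow moves with its label, and a detached shadow moves as an independent $\mu$-chain. Episodes at the same state may exchange labels, which does not affect the walkers. At the state of walker 1, proceed as follows.

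- *Linear step.* Exchange labels so that the carrier makes the transition taken by walker 1. If the carrier has an attached shadow, then with probability $\eta$ that shadow is *lost*: it moves by $\bar P_h$ and is detached.
- *Normalized step.* The step *fails* if $K<N$ or no red label at this state has a marked transition. Otherwise, if walker 1 takes the transition of a blue label, exchange that label with a red one whose transition is marked. The red label on the walker's transition becomes the carrier.

Let $f'\le f$ be the first failure time. At that step every attached shadow keeps its label's mark, draws a fresh outcome given the mark, and is detached. Let $\Delta$ be the number of shadows lost at linear steps.

**Lemma B.4.** *Under $\mathbb Q$, the shadows are independent $\mu$-chains, and the blue shadows are independent of the path $(s_h)$. If $B_h$ counts the blue shadows at $s_h$, then $m_h\ge1+B_h$ for $h\le f'$.*

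*Proof.* Condition on the past, including the labels. At a linear step, (B.1) with $\nu=qm$ describes $\mathbb Q$ exactly. The walker's transition has a uniform index, is marked, and has outcome law $P_h^\pi$. All other transitions are independent with their original law. So the labels other than the carrier move independently by $P_h^\mu$. The carrier's shadow moves by $qP_h^\pi+\eta\bar P_h=P_h^\mu$.

At a normalized step, $\mathbb Q$ does not change the law. Failure and exchanges are determined by marks and assignments, and an exchange swaps two independent $P_h^\pi$ outcomes. So the shadows again move independently by $P_h^\mu$.

In both cases, the walker's move has law $P_h^\pi$ and is independent of the blue moves. Induction gives the independence claims. The last claim holds because the carrier is red and blue shadows stay attached until $f'$. ∎

**Bounding the importance weights.** Let $a=(\tau_a-1)\min\{1,\tau_sS/n\}$, so that $a\le\eta S/\bar n$.

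**Lemma B.5.** *Let $\Lambda\ge1$. There are random variables $R\ge1$ and $u\ge0$ with $\mathbb E_{\mathbb Q}R\le C$ and $\mathbb E_{\mathbb Q}[Ru]\le Ca$ such that, on $\{f'>H\}$ and with $b=\min\{\tau_a,1+u\}$,*
$$\Gamma\le CR\,(\kappa_{h_*}+\kappa_{h_*-1}b)\ b^{D-1}\big(1+\min\{\eta D+Du,\ \Lambda Du\}\big).$$
*The last two factors are omitted if $D=0$.*

*Proof.* Let $\|\cdot\|_r$ be the $L^r(\mathbb Q)$ norm given the path. Put $\zeta_h=(\tau_a-1)\min\{1,1/(nd_h^\mu(s_h))\}$. By A2, $\mathbb E_{\mathbb Q}\zeta_h\le a$. By Lemmas A.1(2) and B.4,
$$\big\|\mathbf 1\{h\le f'\}\,\eta/(qm_h)\big\|_4\le C\zeta_h.\tag{B.3}$$

*Private steps.* Under $\mathbb Q$, $\xi_h=\tau_a$ and $X_h=\tau_a-1$ for $h<h_*$. At step $h_*$, $K'\sim1+{\rm Bin}(M-1,q)$ and $qM\le1$. So $\xi_{h_*}\ge1/(qM)\ge\max\{1,X_{h_*}\}$, and therefore
$$\max_{h\le h_*}\omega_h\le\omega_{h_*+1},\qquad \sum_{h\le h_*}\omega_hg_h\le2\omega_{h_*+1}.$$

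Define $R=1+\xi_{h_*}/(\theta+\zeta_{h_*})$. Then $\omega_{h_*+1}\le R(\kappa_{h_*}+\kappa_{h_*-1}\zeta_{h_*})$. We claim that $\|R\|_2\le C$. If $\theta=\tau_a$, then $\xi_{h_*}=\theta$. Otherwise $\kappa_{h_*}=\tau$, and Lemma B.2 gives $\|N_{h_*}\|_4\le C(1+\theta\lambda_{h_*})$. The conditional second moment of $K'$ is at most 5, and $1/(qM)\le2\theta+2N/(qm)$. Hölder's inequality and (B.3) now give $\|\xi_{h_*}\|_2\le C(\theta+\zeta_{h_*}/\eta)$. Since $\zeta_{h_*}/\eta\le1+\zeta_{h_*}$, the claim follows.

*Shared linear steps.* By (B.1), under $\mathbb Q$ we have $K=1+K^-$ with $K^-\sim{\rm Bin}(m-1,q)$. Also $\xi=\max\{K,N\}/(qm)\le\tau_a$. Given the past,
$$X=\mathbb E_{\mathbb Q}\xi-1=\frac{\eta+\mathbb E(N-1-K^-)_+}{qm},\qquad {\rm Var}_{\mathbb Q}\,\xi\le\frac{{\rm Var}\,K^-}{(qm)^2}\le\frac\eta{qm}.$$
Set $E_h=e^{N_h-qm_h/2}$ and $Y_h=\eta(1+3N_hE_h)/(qm_h)$. Lemma A.1(3) and the inequality $N_h\le qm_h/2+E_h$ give
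$$X_h\le Y_h,\qquad g_h\le\eta+Y_h.$$
Since $qm_h<\Lambda$, we also have $g_h\le2\Lambda Y_h$.

By Cauchy–Schwarz and Lemmas A.1(1), B.2 and B.4,
$$\|\mathbf 1\{h\le f'\}N_hE_h\|_4^8\le\|e^{16N_h}\|_1\,\|e^{-qB_h}\|_1\le e^{16+\lambda_h/8}\,e^{-\lambda_h/8}.$$
With (B.3) this gives $\|\mathbf 1\{h\le f'\}Y_h\|_2\le C\zeta_h$. Hence $\mathbb E_{\mathbb Q}[R\,Y_h\mathbf 1\{h\le f'\}]\le Ca$.

*Combining the steps.* In the following, sums run over shared linear steps $h\le f'$. Let $\mathcal M$ be the maximal absolute value of the $\mathbb Q$-martingale $\sum(\xi_h-1-X_h)$, and put $W=\sum Y_h+\mathcal M^2$. The variable $R$ is known before these steps begin, so Doob's inequality gives
$$\mathbb E_{\mathbb Q}[RW]\le5\,\mathbb E_{\mathbb Q}\Big[R\sum Y_h\Big]\le CaD.$$
Set $u=\zeta_{h_*}+2W/\max\{D,1\}$. Then $\mathbb E_{\mathbb Q}[Ru]\le Ca$ and $\zeta_{h_*}\le b$.

Every partial sum of $\xi_h-1$ is at most $1+W$. For $h_*<h\le H$, the ratio $\omega_h/\omega_{h_*+1}$ is a product of at most $D-1$ multipliers. Pad it with ones and apply the AM–GM inequality to bound it by $e(1+u)^{D-1}$. It is also at most $\tau_a^{D-1}$. Finally, $\sum g_h\le\min\{\eta D+W,2\Lambda W\}$ and $2W\le Du$. ∎

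**Lemma B.6.** *For $4\le\Lambda<\infty$, we have $\Delta\le D$ and*
$$\mathbb E_{\mathbb Q}\Delta\le\frac{e\eta}{\bar n}\sum_{h>h_*,\,s}\lambda_h(s)e^{-\lambda_h(s)/(8\Lambda)},\qquad \mathbb Q(f'\le H)\le\mathbb Q\Big(\Delta>\frac\Lambda{256}\Big)+CTe^{-\Lambda/512}.$$

*Proof.* During private steps the carrier has no shadow. Each shared linear step loses at most one shadow, with probability at most $\eta$. Such a step has $qB_h<\Lambda$. Given the path, this has probability at most $e\,\mathbb Ee^{-qB_h/\Lambda}\le e^{1-\lambda_h/(8\Lambda)}$. This proves the claims on $\Delta$.

Suppose walker 1 reaches a normalized pair $(h,s)$ with no earlier failure and at most $\Lambda/256$ lost shadows. Let $m^r\ge1$ count the red labels there, and write $\lambda=\lambda_h(s)$. By Lemma A.1(3), the conditional probability of failure is at most
$$\mathbb E(N-K)_++\eta^{m^r}\le3\eta\min\{N,\ e^{N-qm^r/2}\}.$$
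Let $\bar m$ and $\bar m^r$ count all shadows and red shadows at $(h,s)$. Both are binomial by Lemma B.4.

If $\lambda\ge\Lambda/8$, use $m^r\ge\bar m^r-\Lambda/256$. By Cauchy–Schwarz and Lemma B.2, the pair contributes at most
$$3\eta e^{\Lambda/512}\Big(\mathbb E_{\mathbb Q}[\mathbf 1\{s_h=s\}e^{2N_h}]\ \mathbb E_{\mathbb Q}e^{-q\bar m^r}\Big)^{1/2}\le C\eta e^{\Lambda/512-\lambda/32}\le C\eta e^{-\Lambda/512}.$$

If $\lambda<\Lambda/8$, then $qm\ge\Lambda$ and $m\le\bar m+1+\Lambda/256$ force $q\bar m\ge\Lambda/2$. This has probability at most $e^{2\lambda-\Lambda/2}\le e^{-\Lambda/4}$. By Cauchy–Schwarz, the pair contributes at most $C\eta\Lambda e^{-\Lambda/8}$.

Summing over the at most $SD$ pairs completes the proof. ∎

**Proof of Theorem 4.1.** Let $\epsilon$ be the claimed bound without its constant. By Lemma B.3, it suffices to show, on average over $\Lambda$, that
$$\mathbb Q(f'\le H)\le C\epsilon,\qquad \mathbb E_{\mathbb Q}\big[\min\{\epsilon,\Gamma/n\};\,f'>H\big]\le C\epsilon^2.\tag{B.4}$$

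*Part 1.* Take $\Lambda=\infty$, so that $f'=\infty$. Put $Z=1+u/a$ and $p=\max\{1/Z,\,a/(\tau_a-1)\}\in(0,1]$. Then $pZ\ge1$ and $b(p)=1+a/p\ge b$. Since $b(p)\le\tau_a$,
$$u\le aZ=pZ\,(b(p)-1)\le pZ\,\eta\,b(p).$$
Lemma B.5 therefore gives $\Gamma\le CR\,\ell Z\,p\Psi(p)$.

By the definition of $\Phi$, either $p\Psi(p)/n\le\Phi$ or $p\le\sqrt\Phi$. In the first case, $\Gamma/n\le CRZ\epsilon^2$. In the second, $1/Z\le\epsilon$, so $\epsilon\le Z\epsilon^2$. Since $\mathbb E_{\mathbb Q}[RZ]\le C$, (B.4) holds. Jensen's inequality passes the bound from $\hat v_\infty$ to $\hat v_{\rm MIS}$.

*Part 2.* In parts 2 and 3 we may assume $\bar n\ge1$. By (3.2), $Te^{-\Lambda/512}\le1/\bar n\le\epsilon$. For any $\lambda$, the sum of $(\lambda/\Lambda)e^{-\lambda/(8\Lambda)}$ over the dyadic values of $\Lambda$ is at most $C$. There are at least $\frac14\log_2T$ such values. So Lemma B.6 and Markov's inequality bound the average of $\mathbb Q(\Delta>\Lambda/256)$ by $CT/(\bar n\log T)\le C\epsilon$.

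Let $y=(D+1)u$, so that $\mathbb E_{\mathbb Q}[Ry]\le CT/\bar n$. The event $y>\frac14\log T$ has probability at most $C\epsilon$. Off this event, Lemma B.5 gives
$$\Gamma\le CR\tau e^y(1+\Lambda y)\le CR\tau(1+\Lambda T^{1/4}y).$$
The resulting contribution to (B.4) is at most $C/\bar n+C\Lambda T^{5/4}/\bar n^2$. By Young's inequality,
$$\Lambda T^{5/4}\le CT^{1.6}\log(2\bar n)\le C(\bar n+T^2/\log^2T),$$
which proves (B.4).

*Part 3.* The long-horizon case is part 2. In the short-horizon case, $\eta\ge3/4$, $D\le40\log S$ and $T\ge S$. So $\Delta\le D\le\Lambda/256$ always, and Lemma B.6 gives the first half of (B.4). By Lemma B.5, $\Gamma\le CR\tau F(u)$, where
$$F(u)=(1+u/\theta)(1+u)^{D-1}\big(1+\min\{D+Du,\Lambda Du\}\big).$$
We have $b_*\ge S^{1/(3D)}\ge e^{1/120}$. Thus $u_0=(b_*-1)/2$ satisfies $u_0\ge cb_*$ and $1+u_0\le(1-c)b_*$. Consider three ranges of $u$.

- The event $u>u_0$ has probability at most $Ca/b_*\le C\epsilon$.
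- If $1/D\le u\le u_0$, then $F(u)\le3D^2u\,(1-c)^{D-1}(1+b_*/\theta)\,b_*^{D-1}\le CuS/b_*^2$. This contributes at most $CS_{\rm eff}^2/\bar n^2$.
- If $u<1/D$, then $F(u)\le C$ for $D=1$, and $F(u)\le C(1+\Lambda Du)$ for $D\ge2$. The latter contributes $C/\bar n+C\Lambda DS/\bar n^2$. Here $\Lambda DS\le CS^{1.3}\log(2\bar n)\le C(\bar n+S^{4/3})$, and $S_{\rm eff}\ge S^{2/3}$.

This proves (B.4).

*Medians.* Apply Lemma A.2 with $n'=\lfloor n/5\rfloor\ge n/9$ episodes per group. Replacing $n$ by $n'$ increases $\Phi$ by a factor of at most 81, as the substitution $p\mapsto pn'/n$ shows. ∎

**Remark 1 (No rare states).** Suppose $d_h^\mu(s)\ge d_m$ wherever $d_h^\pi(s)>0$, and $nd_m\ge32\tau_a\log(nT)$. Take $\Lambda=0$. The private-step bounds in Lemma B.5 give $\Gamma\le3\omega_{h_*+1}\le6R\tau$. No shadow is lost, and the first case in Lemma B.6 gives $\mathbb Q(f'\le H)\le C/n$. Hence $\mathbb E|\hat v_0-v^\pi|\le C\sqrt{\tau/n}$, with no second term.

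## C Lower bounds

Let $S\ge5$ and $\tau_s\ge12$. There are two actions. The target always plays 1, and the logger plays 1 with probability $q$. Let $w$ be the least integer with $\beta:=q^w\le1/4$. Then $q^{w-1}>1/4$ and $3/4\le w\eta\le3$. Put $\alpha=12/\tau_s$ and $J=\lfloor(S-3)/2\rfloor\ge S/6$.

**Constructing the hard instances.** Divide time into $\lfloor H/w\rfloor$ *stages* of $w$ steps. Leftover steps keep the state and pay nothing. Fix $p\in(0,1]$, $\delta\in(0,1/2]$, a sign $\vartheta$, and positive integers $j,G,L$ with $j+GL\le\lfloor H/w\rfloor$. For $i\le G$, let $t_i=j+(i-1)L$. *Block* $i$ consists of stages $t_i+1,\dots,t_i+L$.

The *positions* are a lane, a dump and $J$ cells. The states are the lane, the dump, an auxiliary state $\star$, and the pairs (cell, displayed sign). The MDP depends on signs $\sigma_{t,c}$. An episode in cell $c$ at stage $t$ has *bit* $z\in\{\pm1\}$ if it displays $z\sigma_{t,c}$. Episodes start in the lane with probability $p$ and in the dump otherwise.

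During the first $w-1$ steps of a stage, action 1 keeps the state and action 0 leads to $\star$. A stage is *clean* if its last step plays action 1 from a state other than $\star$. Under $\mu$ this has probability $\beta$. A clean stage ends as follows.

- The dump leads to the dump.
- The lane leads to the lane, except at stage $t_i$. There, with probability $1/(G-i+1)$, it leads to a uniform cell with a fresh bit of mean $\vartheta\delta$.
- A cell leads to a uniform cell with the same bit. At the last stage of a block, it instead pays $\mathbf 1\{z=1\}$ and leads to the dump.

Any other stage ends in a *reset*. With probability $\alpha$, the next position is drawn from its marginal under $\pi$, with a fair bit if it is a cell. Otherwise the next position is the dump. Cells at stages outside the blocks are unreachable and lead to the dump.

The target earns at most one unit of reward, so A1 holds, and $v^\pi=p(1+\vartheta\delta)/2$. At the start of each stage after the first, resets give $d^\mu\ge\frac34\cdot\frac\alpha2\,d^\pi$. Within a stage the ratio grows by a factor below 4. So A2 holds.

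Under $\mu$, a position other than the dump has probability at stage $t$ at most $\beta^{t-1}+\alpha$ times its probability under $\pi$. Define
$$I=np(\beta^j+\alpha\beta),\qquad x=\frac{np(\beta^j+\alpha)}{GJ},\qquad \gamma=\beta(1+4x).$$
Then $I$ bounds the expected number of clean entries from the lane into cells. Likewise, $x$ bounds the expected number of episodes in any one cell at any stage.

**Lemma C.1.** *$\mathcal R^*\ge c\,p^2\min\{1,1/(I\gamma^L)\}$. Also $\mathcal R^*\ge c\min\{1,\kappa_H/n\}$.*

*Proof.* Draw the $\sigma_{t,c}$ as independent fair signs, and compare the two mixtures $\vartheta=\pm1$. The positions and actions of the $n$ episodes have the same law under both, so condition on them.

*Information.* Cut each episode at its resets into *runs*. A run that visits cells has a single bit. Call the run *biased* if it came from the lane; all other bits are fair. Call it *paid* if it completes a block cleanly. Join two runs if they occupy the same cell at the same stage. Distinct components of this graph yield independent observations.

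In a component without a paid run, flipping all its bits and all its signs $\sigma_{t,c}$ preserves the observations and exchanges $\vartheta$ with $-\vartheta$. Such a component has the same law under both mixtures. Let $Z_0$ count the biased runs connected to a paid run. By data processing, the KL divergence between the mixtures is at most
$$\mathbb EZ_0\cdot\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2\,\mathbb EZ_0.$$

*Counting chains.* We show that $\mathbb EZ_0\le2I\gamma^L$. This is trivial if $\gamma>1$, so assume $\gamma\le1$. For each run counted by $Z_0$, take a shortest chain of distinct runs $\varrho_0,\dots,\varrho_r$ from it to a paid run. Let $y_i\in\{1,\dots,L\}$ be a depth within the block at which $\varrho_{i-1}$ meets $\varrho_i$, and put $y_{r+1}=L+1$. By minimality, $d_i:=y_{i+1}-y_i\ne0$.

Specify a run by its episode, its first stage, and its positions up to the last depth used in the chain. Distinct runs of one episode use disjoint stages, and resets forget the past. So the probability that distinct runs match their specifications is the product of the individual probabilities.

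The specifications of $\varrho_0$ have total probability at most $I\beta^{y_1-1}$. Given the meeting cell at depth $y_i$, those of $\varrho_i$ have total probability at most $x\beta^{|d_i|}$. This holds for either sign of $d_i$, because cells are redrawn uniformly.

The $d_i$ determine $y_1$, and $y_1-1+\sum_i|d_i|\ge L$. Substituting $\beta=\gamma/(1+4x)$ gives
$$\mathbb EZ_0\le I\gamma^L\sum_{r\ge0}\Big(\sum_{d\ne0}x(1+4x)^{-|d|}\Big)^r=2I\gamma^L.$$

*Testing.* Take $\delta^2=\min\{1/4,1/(6I\gamma^L)\}$. The divergence is at most one, and the two values differ by $p\delta$. Le Cam's two-point bound gives the first claim.

For the second claim, take $p=1$ and no blocks. Let a clean final stage from the lane pay a Bernoulli$((1+\vartheta\delta)/2)$ reward. The expected number of such payments is at most $n(\beta^{\lfloor H/w\rfloor}+\alpha\beta)\le16n/\kappa_H$, and the same testing bound applies. If $H<w$, then $\kappa_H<4$, and a Bernoulli reward at the first step suffices. ∎

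**Proof of Theorem 4.2.** The upper bounds follow from Theorem 4.1 and the trivial estimate zero. The second claim of Lemma C.1 supplies the term $\tau/n$ in (4.1). In each application below, $\beta^j\le1/\kappa_i$ for some $i$ with $\kappa_i\ge\tau_s$. Therefore
$$I\le13np/\kappa_i,\qquad x\le13np/(\tau_sGJ).$$

*Long horizon.* Take $i=h_*$, $j=\lceil h_*/w\rceil$ and $L=\lceil\log_2T\rceil$. Since $\eta D\ge30\log S\ge48$, the number $D'=\lfloor H/w\rfloor-j$ of remaining stages satisfies
$$D'\ge\eta D/3-2\ge\eta D/4\ge L.$$
Take $G=\lfloor D'/L\rfloor$, so that $cS_{\rm eff}\le GJ\le T$. With $p=\min\{1,\tau GJ/(208n)\}$, we get $\gamma\le1/2$ and $I\le T$. Hence $I\gamma^L\le1$ and $\mathcal R^*\ge cp^2$.

*Short horizon.* Here $w=1$ and $\beta\le1/(4b_*)$. By the definition of $b_*$, some $i\in\{h_*-1,h_*\}$ satisfies $\kappa_ib_*^{H-i+1}=\tau S$. Take $j=i$, $G=1$, $L=H-i$ and $p=\min\{1,\tau S/(624nb_*)\}$. Then $\gamma\le1/b_*$ and $I\gamma^L\le13npb_*/(\tau S)\le1$. Again $\mathcal R^*\ge cp^2$, which proves (4.1).

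*All parameters.* Fix $p$ and write $z=\min\{1,\tau_sS/(np)\}$. If $\tau_a^H\le\tau$, then $\Psi(p)=\kappa_H$, and the second claim of Lemma C.1 suffices. Otherwise, the maximum defining $\Psi(p)$ is attained at some $i\in\{h_*-1,h_*\}$. Set
$$j=\lceil i/w\rceil,\qquad L=\lfloor H/w\rfloor-j,\qquad B=b(p)^w\le1/\beta.$$
Since $H-i\le wL+2(w-1)$, we have $\Psi(p)\le16\kappa_iB^L$. If $L(B-1)\le1$, then $\Psi(p)\le16e\kappa_H$, and the second claim again suffices.

Suppose that $L(B-1)>1$. Apply the first claim with $G=1$ and mass $p'=p/(1248L)$, so that $x\le1/(16Lz)$. Convexity in $z$ gives $B-1\le z/\beta$. Hence
$$\gamma\le\beta+\frac1{4L(B-1)}.$$
If $B\le2$, then $\gamma\le1/2\le1/B$. If $B>2$, then $\gamma\le(1+1/(2L))/B$. In both cases $\gamma^L\le2B^{-L}$, and so
$$\mathcal R^*\ge c\min\{p'^2,\ p'\Psi(p)/n\}\ge cL^{-2}\min\{p^2,\ p\Psi(p)/n\}.$$
Finally, $L\le(D+1)/w\le2\ell$. Maximizing over $p$ proves (4.2). ∎

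**Proof of Corollary 1.** Here $\ell\le H$ and $\tau_a\le\kappa_j\le12\tau_a$ for $j\ge1$. Up to constants depending on $H$, (4.2) shows that $\mathcal R^*$ equals
$$\min\{1,\tau_a/n\}+\max_{p\le1}\min\{p^2,\phi(p)\},\qquad \phi(p)=\frac{p\,\tau_a^H}n\min\Big\{1,\frac S{np}\Big\}^{H-1}.$$
The function $\phi$ increases up to $p=S/n$ and is nonincreasing afterwards. There are three cases.

- If $n\le S$, the maximum is $\min\{1,\tau_a^H/n\}$.
- If $n>S\ge\tau_a^H$, it is $\phi(S/n)=\tau_a^HS/n^2$.
- Otherwise the two curves cross at $p=\tau_aS^{1-1/H}/n$, and the maximum is $\min\{1,p^2\}$.

In each case the sum has the order stated in the corollary. ∎
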